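\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, mathrsfs, cite}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Doubly exponential amplification of subproblem errors in Powell's method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik's universal convergence theorem shows that many penalty and augmented Lagrangian methods do not amplify
errors: if the subproblems are solved to within $\varepsilon$ of global optimality, then in the limit the objective
values exceed the optimal value by at most $\varepsilon$. We determine how much of this property survives for Powell's
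method of multipliers, which has a separate penalty parameter for each of $m$ equality constraints and no safeguarding.
For every sufficiently large $m$ we construct a smooth, degenerate, nonconvex problem on an interval and a run of the
method with tolerance $2^{-2^{m/100}}$ whose objective error equals one infinitely often. Conversely, on every feasible
problem with objective bounded below, the limiting excess over the optimal value is at most $2^{2^{m + O(\ln m)}}$ times
the limiting tolerance. The worst-case amplification factor is therefore finite, but doubly exponential in $m$. With one
common penalty parameter it is at most logarithmic in $m$.
\end{abstract}

\section{Introduction}

When the method of multipliers \cite{Hestenes,Powell} is applied to a nonconvex problem, its subproblems can be solved
globally only up to some tolerance, and one would like to know how this tolerance affects the limit. For methods with
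bounded (safeguarded) multipliers the answer is as good as possible: $\varepsilon$-optimal solutions of the subproblems
accumulate only at $\varepsilon$-optimal solutions of the problem \cite{BirginFloudasMartinez,BirginMartinez}.
Convergence is also known for several modifications that control the multipliers relative to the penalty parameter
\cite{LuoSunLi,WangLi}. Safeguards that are allowed to expand were recently studied in \cite{BirginDeMarchiMehlitz}.

Dolgopolik \cite{Dolgopolik} traced many results of this type to a single universal convergence theorem. Besides weak
duality, it has two hypotheses. The infeasibility of the iterates $x_n$ must tend to zero, and the term added to the
objective function $f$ in the subproblems must have a nonnegative lower limit along the iterates. The theorem then gives
\begin{equation} \label{eq:Universal}
  \limsup_{n \to \infty} f(x_n) \le f_* + \varepsilon_*,
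\end{equation}
where $f_*$ is the optimal value and $\varepsilon_*$ is the upper limit of the tolerances, which need not be zero. One
of its applications \cite[Theorem~4]{Dolgopolik} concerns the method from \cite{BurachikKayaPrice}, which has a separate
penalty parameter for each constraint and no multipliers. Another one \cite[Theorem~5]{Dolgopolik} concerns a method
with multipliers $\lambda_n$ and a single penalty parameter $c_n$, and assumes that $\| \lambda_n \| / \sqrt{c_n} \to 0$
if $c_n \to \infty$. Conditional multiplier updating is named in \cite[Remark~6]{Dolgopolik} as a way to secure this
assumption.

We ask whether \eqref{eq:Universal} extends to a method with all three features: multipliers, separate penalty
parameters, and conditional updating. Such a method was proposed by Powell \cite{Powell} in 1969. It forces the
infeasibility to decay geometrically, so the first hypothesis of the universal theorem always holds for it. We show that
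\eqref{eq:Universal} nevertheless fails, and we find the size of the failure. Let $A_m$ be the worst-case factor by
which $\varepsilon_*$ has to be multiplied on feasible problems with $m$ equality constraints and objective bounded
below (Definition~\ref{def:Factor}). For any fixed parameters of the method and all sufficiently large $m$ we prove that
\begin{equation} \label{eq:Main}
  2^{2^{m/100}} \le A_m \le 2^{2^{m + O(\ln m)}}.
\end{equation}
The lower bound comes from a degenerate problem with $C^{\infty}$ data on $[0, 1]$, with the approximate solutions of
the subproblems chosen adversarially within the tolerance. The upper bound has a positive consequence. If the tolerances
vanish and the optimal value function is lower semicontinuous (lsc) at the origin, then $f(x_n) \to f_*$, without
constraint qualifications or bounds on the multipliers. The separate penalty parameters are essential for the lower
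bound: with a common parameter the factor is $O(\ln 2m)$.

We are not aware of earlier estimates of $A_m$. The closest negative result known to us is the example of Kanzow and
Steck \cite{KanzowSteck}, in which the unsafeguarded method misbehaves. That example has one penalty parameter, and its
subproblems are not solved globally. The use of $\| \lambda_n \|^2 / c_n$ as a quantity whose growth is controlled by
objective values is not new; see Grapiglia and Yuan \cite{GrapigliaYuan}. Our upper bound uses a truncated version of
this quantity and compares each iterate with later iterates, as well as with nearly feasible points.

Section~\ref{sect:Method} describes the method. The two bounds in \eqref{eq:Main} are proved in
Sections~\ref{sect:Lower} and \ref{sect:Upper}, which can be read independently. The variant with a common penalty
parameter is treated in Subsection~\ref{subsect:Common}.

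\section{Powell's method with inexact subproblems}
\label{sect:Method}

Let $Q$ be a closed subset of a metric space $X$, and let $f \colon X \to \mathbb{R}$ and
$h \colon X \to \mathbb{R}^m$. We consider the problem
\[
  \min \: f(x) \quad \text{subject to} \quad h(x) = 0, \quad x \in Q \eqno{(\mathcal{P})}
\]
under the following standing assumption.

\begin{assumption} \label{as:Basic}
The problem $(\mathcal{P})$ is feasible and $f$ is bounded below on $Q$.
\end{assumption}

Denote the optimal value by $f_*$. Following \cite{Dolgopolik}, put
\[
  \beta(y) = \inf\{ f(x) \mid x \in Q, \: h(x) = y \}, \qquad
  \vartheta_* = \min\Big\{ f_*, \liminf_{y \to 0} \beta(y) \Big\}.
\]
Thus, $\vartheta_*$ is the least value of $\liminf_k f(z_k)$ over all sequences $\{ z_k \} \subset Q$ with
$h(z_k) \to 0$. It equals $f_*$ exactly when $\beta$ is lsc at the origin.

We write $\| \cdot \|$ for the Euclidean norm, and $\| y \|_c^2 = \sum_i c_i y_i^2$ for a vector $c$ with positive
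entries. The augmented Lagrangian and the dual function are given by
\begin{gather*}
  \varphi(y, \lambda, c) = \langle \lambda, y \rangle + \tfrac{1}{2} \| y \|_c^2, \qquad
  \mathscr{L}(x, \lambda, c) = f(x) + \varphi(h(x), \lambda, c),
  \\
  \Theta(\lambda, c) = \inf_{x \in Q} \mathscr{L}(x, \lambda, c).
\end{gather*}
Since $\varphi(y, \lambda, c) \to 0$ as $y \to 0$, one always has $\Theta(\lambda, c) \le \vartheta_*$.

Algorithm~\ref{alg:Powell} is Powell's method in the form given by Fletcher \cite[Section~12.2]{Fletcher}, with
tolerances added. The classical parameters are $\gamma = 10$ and $\tau = 1/4$. We fix arbitrary $\gamma > 1$ and
$\tau \in (0, 1)$. The constants hidden in $O(\cdot)$ depend only on these two numbers.

\begin{algorithm}[ht]
\caption{Inexact Powell's method}
\label{alg:Powell}

\textbf{Initialization.} Take $\lambda_0 \in \mathbb{R}^m$, a vector $c \in (0, + \infty)^m$, and bounded tolerances
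$\varepsilon_n \ge 0$. Set $T_0 = + \infty$ and $n = 0$.

\textbf{Step 1. Trial point.} Find $z \in Q$ with
$\mathscr{L}(z, \lambda_n, c) \le \Theta(\lambda_n, c) + \varepsilon_n$.

\textbf{Step 2. Feasibility test.} If the set $I = \{ i \mid |h_i(z)| > T_n \}$ is nonempty, multiply $c_i$ by $\gamma$
for every $i \in I$ and return to \textbf{Step 1}.

\textbf{Step 3. Acceptance.} Set $x_n = z$, $c_n = c$, and
\[
  \lambda_{n + 1, i} = \lambda_{ni} + c_{ni} h_i(x_n), \quad i = 1, \ldots, m, \qquad
  T_{n + 1} = \tau \| h(x_n) \|_{\infty}.
\]
Stop if $h(x_n) = 0$. Otherwise replace $n$ by $n + 1$ and return to \textbf{Step 1}.
\end{algorithm}

The points found at Step~1 for a given $n$, including $x_n$, are called the \textit{trial points} of iteration $n$.
A trial point $z$ computed with the vector $c$ satisfies
\begin{equation} \label{eq:WeakDuality}
  f(z) + \varphi(h(z), \lambda_n, c) \le \vartheta_* + \varepsilon_n.
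\end{equation}
Because $\varphi(y, \lambda, c) \ge \| y \|_c^2 / 4 - \sum_i \lambda_i^2 / c_i$, the numbers $c_i h_i(z)^2$ stay bounded
during an iteration. Hence each iteration has finitely many trial points. If the method stops, then $x_n$ is feasible
and $\varepsilon_n$-optimal. By a \textit{run} we mean an execution that does not stop, with any choices allowed at
Step~1. In every run
\begin{equation} \label{eq:Thresholds}
  \| h(x_n) \|_{\infty} \le T_n, \qquad 0 < T_{n + 1} \le \tau T_n,
\end{equation}
so $h(x_n) \to 0$ and $\liminf_n f(x_n) \ge \vartheta_*$. We write $\varepsilon_* = \limsup_n \varepsilon_n$.

\begin{definition} \label{def:Factor}
The \textit{amplification factor} $A_m$ is the supremum of
\[
  \frac{1}{\varepsilon_*} \Big( \limsup_{n \to \infty} f(x_n) - \vartheta_* \Big)
\]
over all problems with $m$ constraints satisfying Assumption~\ref{as:Basic} and all runs with $\varepsilon_* > 0$.
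\end{definition}

\begin{remark} \label{rem:NoAmplification}
The ratio in this definition is at most one if $\{ \lambda_n \}$ is bounded, by \eqref{eq:WeakDuality}. The same is true
if $\beta$ is continuous at the origin, since $f(x_n) \le \beta(h(x_n)) + \varepsilon_n$. Moreover, the \textit{energy}
$E_n = \frac{1}{2} \sum_i \lambda_{ni}^2 / c_{ni}$ satisfies
\[
  0 \le E_{n + 1} \le E_n + \varphi(h(x_n), \lambda_n, c_n) \le E_n + \vartheta_* + \varepsilon_n - f(x_n).
\]
Hence the arithmetic means of the values $f(x_n)$ have upper limit at most $\vartheta_* + \varepsilon_*$. Large errors
can therefore occur only on degenerate problems, and only at rare iterations.
\end{remark}

\section{Lower bound on the amplification factor}
\label{sect:Lower}

The energy can grow by about the tolerance in each iteration, and stored energy can later pay for an iterate with a
large objective value. However, increasing $c_i$ destroys a fixed fraction of the energy held by the $i$-th constraint.
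We avoid this loss by passing the energy between disjoint groups of constraints and increasing only the parameters of
constraints whose multipliers are zero.

The difficulty is that every subproblem is minimized globally, so the points prepared for later iterations must not be
noticeably better than the current one. We arrange this for exponentially many subsequent iterations. The constraint
values prepared for still later iterations are smaller than the current ones by a doubly exponential factor, and the
tolerance absorbs their effect.

\subsection{Construction of the problem}

Put $N = \lceil 2^{m/100} \rceil + 2$. The following lemma supplies the signs of the multipliers.

\begin{lemma} \label{lem:Patterns}
For all sufficiently large $m$ there exist vectors $\sigma_n \in \{ -1, 0, 1 \}^m$, $n \ge 1$, with supports
$S_n \subset \{ 1, \ldots, m - 2 \}$, such that:
\begin{enumerate}
\item $S_n \cap S_{n + 1} = \emptyset$ for all $n$;
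\item if $2 \le j - n \le N$, then $\sigma_{ni} = 1$ and $\sigma_{ji} = -1$ for at least $m / 10^4$ indices $i$.
\end{enumerate}
In particular, $|S_n| \ge m / 10^4$.
\end{lemma}

\begin{proof}
For $i \le m - 2$ and $n$ taken modulo $N + 2$, let $\zeta_{ni}$ be independent random variables equal to $0$, $1$, $-1$
with probabilities $1/2$, $1/4$, $1/4$. Set $\sigma_{ni} = \zeta_{ni}$ if $\zeta_{n + 1, i} = 0$, and let all other
entries be zero. The first property then holds, and for $i \le m - 2$ the entry $\sigma_{ni}$ takes each of the values
$\pm 1$ with probability $1/8$.

If $2 \le j - n \le N$, then $\{ n, n + 1 \}$ and $\{ j, j + 1 \}$ are disjoint modulo $N + 2$. The number $B$ of
indices in the second property is therefore binomial with parameters $m - 2$ and $1/64$. Markov's inequality for
$32^{-B}$ gives
\[
  \mathbb{P}(B < m / 10^4) \le 32^{m / 10^4} \Big( 1 - \frac{31}{2048} \Big)^{m - 2} \le 2 e^{- 0.0147 m}.
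\]
By periodicity there are at most $(N + 2)^2 = O(e^{0.0139 m})$ pairs $(n, j)$ to consider. For large $m$, with positive
probability the second property holds for all of them.
\end{proof}

Fix integer powers $G$ and $\rho$ of $\gamma$, independent of $m$, and then take $m$ so large that
Lemma~\ref{lem:Patterns} applies and
\begin{equation} \label{eq:Constants}
  G \ge 2 \cdot 10^4, \qquad 400 G \rho \le \min\{ \tau, 1 - 1/\gamma \}, \qquad \sqrt{m} > 400 G \rho^{-2}.
\end{equation}

\textbf{Energies and objective values.} Let $R = 2^N$, and let $r_n > 0$, $n \ge 1$, be the numbers whose squares are
\[
  1, 2, \ldots, R, \quad \tfrac{R}{2}, \tfrac{R}{2} + 1, \ldots, R, \quad
  \tfrac{R}{2}, \tfrac{R}{2} + 1, \ldots, R, \quad \ldots
\]
Note that $1/2 \le r_{n + 1} / r_n \le 2$. Put $f_0 = 0$ and $f_n = (r_n^2 + 1 - r_{n + 1}^2) / 2$ for $n \ge 1$. Each
$f_n$ is either $0$ or $F := R/4 + 1/2$, and the value $F$ occurs infinitely often.

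\textbf{Multipliers and penalty parameters.} Let $w_{ni} = G$ if $n \ge 2$ and $\sigma_{ni} = 1$, and $w_{ni} = 1$
otherwise. For $n \ge 1$ define
\[
  \widehat{c}_{ni} = w_{ni}^2 \rho^{2 - 2n}, \qquad
  p_{ni} = \frac{r_n \sigma_{ni}}{\sqrt{|S_n| \, \widehat{c}_{ni}}}, \qquad u_{ni} = \widehat{c}_{ni} p_{ni}.
\]
Then
\begin{equation} \label{eq:Norms}
  \| p_n \|_{\widehat{c}_n} = r_n, \qquad \| p_n \| \le r_n \rho^{n - 1}, \qquad \| u_n \| \le G r_n \rho^{1 - n}.
\end{equation}
For $i \in S_n$ one has $|p_{ni}| \ge r_n \rho^{n - 1} / (G \sqrt{m})$. Together with $|S_n| \ge m / 10^4$ and
\eqref{eq:Constants}, this yields
\begin{equation} \label{eq:Decay}
  \| p_n \|_{\infty} \le \frac{100 r_n \rho^{n - 1}}{\sqrt{m}}, \qquad
  \| p_{n + 1} \|_{\infty} \le \frac{\tau}{2} \min_{i \in S_n} |p_{ni}|.
\end{equation}
The purpose of the unequal weights $w_{ni}$ is the inequality
\begin{equation} \label{eq:Obtuse}
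  \langle u_n, p_j \rangle
  = \frac{r_n r_j \rho^{j - n}}{\sqrt{|S_n| |S_j|}} \sum_{i = 1}^m \sigma_{ni} \sigma_{ji} \frac{w_{ni}}{w_{ji}}
  \le - r_n r_j \rho^{j - n},
\end{equation}
which holds for $n \ge 2$ and $2 \le j - n \le N$. Indeed, every term of the sum is at most $1$, and at least $m / 10^4$
terms equal $-G$. The sum is thus at most $-m$, while $\sqrt{|S_n| |S_j|} \le m$.

\textbf{Constraint values.} Let $e_1, \ldots, e_m$ be the standard basis. The last constraint serves only to start the
run. Put $a = \| p_1 \|_{\infty} / \tau$ and $Y_0 = \{ p_1 + a e_m \}$. By \eqref{eq:Constants} and \eqref{eq:Decay} one
has $a \le 1$.

Let $S'_n = S_n \cup \{ m - 1 \}$. For $n \ge 1$ let $Y_n$ consist of the vectors $- p_n + q$, where $q$ is either
$p_{n + 1}$ or one of the \textit{spikes}
\[
  \pm \frac{r_{n + 1}}{\sqrt{\widehat{c}_{n + 1, i}}} \, e_i, \qquad i \in S'_{n + 1}.
\]
The sign of a spike is $\sigma_{n + 1, i}$ for $i \in S_{n + 1}$, and is positive for $i = m - 1$. Every such $q$ is
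supported in $S'_{n + 1}$, which is disjoint from $S_n$, and satisfies
\begin{equation} \label{eq:Spikes}
  \| q \|_{\widehat{c}_{n + 1}} = r_{n + 1}, \qquad \| q \| \le r_{n + 1} \rho^n, \qquad
  \langle u_{n + 1}, q \rangle \ge 0.
\end{equation}

\textbf{The functions $f$ and $h$.} For $j \ge 0$ put $K_j = \sqrt{R} \rho^{j - 2}$. The \textit{path} of a vector
$y \in Y_j$ is the polygonal line with consecutive vertices
\[
  y, \qquad y + K_j e_{m - 1}, \qquad K_j e_{m - 1}, \qquad 0.
\]
Let $Q = [0, 1]$, and let $f \colon Q \to [0, F]$ be a $C^{\infty}$ function equal to $0$ on $[0, 1/3]$ and to $F$ on
$[2/3, 1]$. Choose disjoint intervals $D_j \subset Q$, $j \ge 0$, of length $(j + 1)^{-2} / 10$ such that $f = f_j$ on
$D_j$. This is possible because their total length is less than $1/3$.

Set $h = 0$ outside these intervals. On $D_j$ let $h$ travel from $0$ to $y$ and back along the path of $y$, for each
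$y \in Y_j$ in turn. This route has at most $6m$ segments. Traverse them on subintervals of equal length by means of one
fixed monotone $C^{\infty}$ step function that is constant near its endpoints. The $k$-th derivative of $h$ on $D_j$ is
then bounded by $(j + 1)^{2k} \rho^j$ times a constant independent of $j$. These bounds are summable in $j$, so $h$ is
of class $C^{\infty}$.

Since $f \ge 0$, the resulting problem has $f_* = \vartheta_* = 0$. Note also that $h_{m - 1} \ge 0$ and $h_m \ge 0$
on $Q$.

\subsection{Analysis of the run}

Put $\Delta_n = (1 - 1/\gamma) r_{n + 1}^2 / 2$. The next lemma bounds the optimal values of the subproblems that will
occur in iteration $n$.

\begin{lemma} \label{lem:Subproblems}
Let $n \ge 1$ and $\lambda = u_n + a e_m$. Let $c \in (0, + \infty)^m$ satisfy $c_i = \widehat{c}_{ni}$ for $i \in S_n$
and $c_{m - 1} \ge \rho^{2 - 2n}$. Denote $\ell = f_n + \min_{y \in Y_n} \varphi(y, \lambda, c)$. Then
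\[
  \Theta(\lambda, c) \ge \min\{ \ell, - \Delta_n \}.
\]
If also $c_i = \widehat{c}_{n + 1, i}$ for all $i \in S_{n + 1}$, then $\Theta(\lambda, c) \ge \min\{ \ell, - 1/2 \}$.
\end{lemma}

\begin{proof}
Write $\psi(y) = \varphi(y, \lambda, c)$. For $y \in h(Q)$ one has $y_m \ge 0$, and therefore
\begin{equation} \label{eq:Psi}
  \psi(y) \ge \langle u_n, y \rangle + \tfrac{1}{2} \| y \|_c^2
  = \sum_{i = 1}^m c_i \big( p_{ni} y_i + \tfrac{1}{2} y_i^2 \big).
\end{equation}

\textbf{Part 1. Earlier points.} Let $y \in Y_j$ with $j < n$. We claim that $\psi(y) \ge 0$. If $j = n - 1$, then
$\langle u_n, y \rangle \ge 0$ by \eqref{eq:Spikes} or, for $j = 0$, by the definition of $Y_0$. Let $j \le n - 2$. Each
nonzero entry $y_i$ with $i \in S_n$ is at least as large in absolute value as some nonzero entry of $p_j$ or
$p_{j + 1}$ (of $p_1$, if $j = 0$). By \eqref{eq:Decay} one gets $|y_i| \ge 2 |p_{ni}|$, so all terms of the sum in
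\eqref{eq:Psi} are nonnegative.

\textbf{Part 2. Later points.} Let $y = - p_j + q \in Y_j$ with $j > n$. Then $\| y \| \le 2 r_j \rho^{j - 1}$, and
\eqref{eq:Constants} and \eqref{eq:Norms} give
\begin{equation} \label{eq:Future}
  |\langle u_n, y \rangle| \le 2 G r_n r_j \rho^{j - n} \le 4 G \rho (2 \rho)^{j - n - 1} r_{n + 1}^2
  \le 2^{n + 1 - j} \Delta_n.
\end{equation}
In particular, $\psi(y) \ge - \Delta_n$. If $j = n + 1$ and $c_i = \widehat{c}_{n + 1, i}$ on $S_{n + 1}$, then
$\| y \|_c \ge r_{n + 1}$, whence $\psi(y) \ge - \Delta_n + r_{n + 1}^2 / 2 \ge 0$. Next we check that
\begin{equation} \label{eq:FarFuture}
  \langle u_n, y \rangle \ge - \min\{ \Delta_n, 1/2 \} \quad \text{for } j \ge n + 2.
\end{equation}
For $n = 1$ this follows from \eqref{eq:Future} and $\Delta_1 \le 1$. For $j > n + N$ it follows from \eqref{eq:Future}
and $\Delta_n \le 2^{N - 1}$. In the remaining case \eqref{eq:Obtuse} and \eqref{eq:Spikes} yield
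\[
  \langle u_n, y \rangle \ge r_n r_j \rho^{j - n} - \| u_n \| \| q \| \ge r_n r_j \rho^{j - n} (1 - 2 G \rho) \ge 0.
\]

\textbf{Part 3. Paths.} Consider the path of any $y \in Y_j$, $j \ge 0$. Since $\lambda_{m - 1} = 0$ and
$y_{m - 1} \ge 0$, one has $\psi \ge \psi(y)$ on its first segment and $\psi \ge 0$ on its last one. The middle segment
consists of the points $t y + K_j e_{m - 1}$ with $t \in [0, 1]$. If $j \ge n + 2$, then
$\psi \ge - \min\{ \Delta_n, 1/2 \}$ there by \eqref{eq:FarFuture}. If $j \le n + 1$, then the terms of \eqref{eq:Psi}
with $i \in S_n$ add up to at least $- r_n^2 / 2$. The term with $i = m - 1$ is at least
$\rho^{2 - 2n} K_j^2 / 2 \ge R/2$, so $\psi \ge 0$ on the middle segment.

Both claims now follow, because $f \ge 0$ on $Q$, $f = f_n$ on $D_n$, and $h = 0$ outside the intervals $D_j$.
\end{proof}

\begin{theorem}[lower bound] \label{thrm:Lower}
For any $\gamma > 1$ and $\tau \in (0, 1)$ there exists $m_0$ with the following property. For each $m \ge m_0$ there
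are $C^{\infty}$ functions $f \colon [0, 1] \to [0, 1]$ and $h \colon [0, 1] \to \mathbb{R}^m$ with
$f_* = \vartheta_* = 0$, and a run of Algorithm~\ref{alg:Powell} started from $\lambda_0 = 0$ and $c = (1, \ldots, 1)$,
such that
\[
  \varepsilon_n = 2^{- 2^{m/100}} \text{ for all } n, \qquad f(x_n) = 1 \text{ for infinitely many } n.
\]
\end{theorem}

\begin{proof}
We first construct a run with $\varepsilon_n \equiv 1$ and $x_n \in D_n$ for the problem defined above. We show by
induction that at the beginning of each iteration $n \ge 1$:
\begin{itemize}
\item[(a)] $\lambda_n = u_n + a e_m$;
\item[(b)] each $c_i$ is an integer power of $\gamma$ not exceeding $\rho^{-2n}$, and $c_i = \widehat{c}_{ni}$ for
$i \in S'_n$;
\item[(c)] $\| p_n \|_{\infty} \le T_n < r_{n + 1} \rho^n / G$.
\end{itemize}

\textbf{Part 1. The initial iteration.} The first subproblem has optimal value $0$. Choose $x_0 \in D_0$ with
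$h(x_0) = p_1 + a e_m$. Its value is $(1 + a^2)/2 \le 1$, so this is a valid trial point, and it is accepted since
$T_0 = + \infty$. As $\widehat{c}_1 = (1, \ldots, 1)$, statements (a) and (b) hold for $n = 1$. Statement (c) holds
because $T_1 = \tau a = \| p_1 \|_{\infty} \le 100 / \sqrt{m} < \rho / G$.

\textbf{Part 2. Iteration $n$.} We will increase only the parameters $c_i$ with $i \in S'_{n + 1}$, so
Lemma~\ref{lem:Subproblems} applies throughout the iteration. By (b), the ratios $c_i / \widehat{c}_{n + 1, i}$,
$i \in S'_{n + 1}$, are integer powers of $\gamma$ not exceeding one. Let $\nu$ be the least of them. For
$- p_n + q \in Y_n$ one has
\[
  f_n + \varphi(- p_n + q, \lambda_n, c) = f_n - \tfrac{1}{2} r_n^2 + \tfrac{1}{2} \| q \|_c^2
  \ge \tfrac{1}{2} - \tfrac{1}{2} (1 - \nu) r_{n + 1}^2.
\]
Equality holds for the spike at an index $i$ with ratio $\nu$. Hence the right-hand side is the number $\ell$ from
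Lemma~\ref{lem:Subproblems}.

\textbf{Case I.} Let $\nu < 1$. Then $\nu \le 1/\gamma$ and $\ell \le 1/2 - \Delta_n$. By Lemma~\ref{lem:Subproblems}, a
point of $D_n$ corresponding to this spike is a valid trial point, and we choose it. The spike has absolute value at
least $r_{n + 1} \rho^n / G$, so (c) gives $I = \{ i \}$. The method multiplies $c_i$ by $\gamma$, and all ratios remain
at most one. After finitely many such steps we have $\nu = 1$.

\textbf{Case II.} Let $\nu = 1$. Choose a point of $D_n$ at which $h = p_{n + 1} - p_n$. Its value is $\ell = 1/2$,
while $\Theta(\lambda_n, c) \ge - 1/2$ by Lemma~\ref{lem:Subproblems}, so it is a valid trial point. It is accepted
because $\| p_{n + 1} - p_n \|_{\infty} = \| p_n \|_{\infty} \le T_n$. The new multiplier is
$\lambda_n - u_n + u_{n + 1}$, which proves (a) for $n + 1$. Statement (b) holds since $G \rho \le 1$. Finally,
\eqref{eq:Constants} and \eqref{eq:Decay} give
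\[
  \| p_{n + 1} \|_{\infty} \le T_{n + 1} = \tau \| p_n \|_{\infty} \le \frac{400 r_{n + 2} \rho^{n - 1}}{\sqrt{m}}
  < \frac{r_{n + 2} \rho^{n + 1}}{G},
\]
which is (c).

\textbf{Part 3. Rescaling.} In this run $f(x_n) = f_n = F$ infinitely often. Divide $f$ and the tolerances by $F$, and
divide $h$, $\lambda_n$ and $T_n$ by $\sqrt{F}$. The same points and penalty parameters form a run for the rescaled
problem with tolerance $1/F$, and hence with any larger tolerance. It remains to note that
$F > 2^{N - 2} \ge 2^{2^{m/100}}$.
\end{proof}

\begin{remark}
The dual estimate $\liminf_n \Theta(\lambda_n, c_n) \ge \vartheta_* - \varepsilon_*$ from \cite[Theorem~1]{Dolgopolik}
fails on the same scale. Replace $f$ by the zero function. Lemma~\ref{lem:Subproblems} holds with $\ell$ decreased by
$f_n$, so the same points form a run. Before rescaling one has $\Theta(\lambda_n, c_n) \le 1/2 - f_n$. After rescaling
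$\Theta(\lambda_n, c_n) \le - 1/2$ infinitely often, although $\vartheta_* = 0$.
\end{remark}

\section{Upper bound and convergence analysis}
\label{sect:Upper}

The example above loses almost no energy because its sign patterns repeat only after exponentially many iterations. We
now show that in any run a repetition of signs forces a loss. The notation of Section~\ref{sect:Lower} is no longer in
use.

\subsection{Auxiliary estimates}

Fix a problem and a run, and let $I_{\infty}$ be the set of indices $i$ with $c_{ni} \to \infty$. If
$i \notin I_{\infty}$, then for large $n$ all trial points of iteration $n$ satisfy $|h_i(z)| \le T_n$, and the sequence
$\{ \lambda_{ni} \}$ is bounded by \eqref{eq:Thresholds}. The contribution of these indices to
$\varphi(h(z), \lambda_n, c)$, for the vectors $c$ used in iteration $n$, therefore tends to zero as $n \to \infty$,
uniformly over the trial points $z$ of all iterations $j \ge n$.

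In this subsection we assume that $I_{\infty} \ne \emptyset$ and \textit{restrict all vectors to the coordinates in
$I_{\infty}$}. There are at most $m$ such coordinates. For $n \ge 1$ put
\begin{gather*}
  y_n = h(x_n), \qquad \varphi_n(y) = \varphi(y, \lambda_n, c_n), \qquad g_n = \varphi_n(y_n),
  \\
  s_{ni} = \frac{\lambda_{ni}}{\sqrt{c_{ni}}}, \quad d_{ni} = \sqrt{c_{ni}} \, y_{ni}, \quad
  b_{ni} = \sqrt{c_{ni}} \, T_n, \quad Z_n = \max\{ \| s_n \|_{\infty}, \| b_n \|_{\infty} \}.
\end{gather*}
By \eqref{eq:Thresholds} one has $|d_{ni}| \le b_{ni}$.

\begin{definition}
A number $\delta > 0$ is an \textit{error level from} $n_0 \ge 1$ if, for all $j > n \ge n_0$ and every trial point $z$
of iteration $n$, computed with a vector $c$, one has
\begin{gather} \label{eq:Level1}
  \varphi(h(z), \lambda_n, c) \le \delta,
  \\ \label{eq:Level2}
  g_n + g_j \le \varphi_n(y_j) + 2 \delta.
\end{gather}
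In particular, $g_n \le \delta$ for $n \ge n_0$.
\end{definition}

\begin{lemma} \label{lem:Level}
An error level exists. If $h(z) \to 0$ along the sequence of all trial points, then every $\delta > \varepsilon_*$ is an
error level from some index. If $\delta$ is an error level from $n_0$ and $n \ge n_0$, then every trial point $z$ of
iteration $n + 1$, computed with a vector $c$, satisfies
\begin{equation} \label{eq:TrialBound}
  \| h(z) \|_c \le 2 \| s_n + d_n \| + \sqrt{2 \delta}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:WeakDuality}, the left-hand side of \eqref{eq:Level1} is at most
$\vartheta_* - f(z) + \varepsilon_n + o(1)$, where $o(1)$ accounts for the omitted coordinates. Comparing $x_n$ with
$x_j$ in the subproblem that produced $x_n$, and applying \eqref{eq:WeakDuality} to $x_j$, we get
\[
  f(x_n) + g_n \le f(x_j) + \varphi_n(y_j) + \varepsilon_n + o(1), \qquad
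  f(x_j) + g_j \le \vartheta_* + \varepsilon_j + o(1).
\]
Their sum gives $g_n + g_j - \varphi_n(y_j) \le \vartheta_* - f(x_n) + \varepsilon_n + \varepsilon_j + o(1)$. The first
claim follows because $f$ is bounded below and the tolerances are bounded. The second follows because $h(z) \to 0$
implies $\liminf f(z) \ge \vartheta_*$; the omitted coordinates of $h(z)$ tend to zero in any case.

For the last claim put $s_i = \lambda_{n + 1, i} / \sqrt{c_i}$ and $d_i = \sqrt{c_i} h_i(z)$. Inequality
\eqref{eq:Level1} reads $\| s + d \|^2 \le \| s \|^2 + 2 \delta$, so $\| d \| \le 2 \| s \| + \sqrt{2 \delta}$. Finally,
$c \ge c_n$ implies $\| s \| \le \| s_n + d_n \|$.
\end{proof}

Let $\kappa = 1 / (1 - \tau)$. The part of the energy that future accepted steps can reach is measured by
\[
  W_n = \max\big\{ - \varphi_n(y) \bigm| \| y \|_{\infty} \le \kappa T_n \big\} \ge 0.
\]
The maximizer $v_n$ is obtained by projecting each number $- \lambda_{ni} / c_{ni}$ onto
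$[- \kappa T_n, \kappa T_n]$. Hence $\operatorname{sign} v_{ni} = - \operatorname{sign} \lambda_{ni}$, and
\begin{equation} \label{eq:WBounds}
  - g_n \le W_n \le \sum_i |\lambda_{ni} v_{ni}|.
\end{equation}

\begin{lemma} \label{lem:Lyapunov}
Let $n \ge 1$ and $\omega_n = y_n + v_{n + 1} - v_n$. Then
\[
  W_{n + 1} + \tfrac{1}{2} \| \omega_n \|_{c_n}^2 \le W_n + g_n, \qquad \| d_n \|^2 \le 8 W_n + 4 g_n.
\]
\end{lemma}

\begin{proof}
One has $\| y_n + v_{n + 1} \|_{\infty} \le T_n + \kappa \tau T_n = \kappa T_n$. Since $v_n$ minimizes the quadratic
function $\varphi_n$ on this cube,
\[
  \varphi_n(y_n + v_{n + 1}) \ge - W_n + \tfrac{1}{2} \| \omega_n \|_{c_n}^2.
\]
On the other hand, the multiplier update and the inequality $c_n \le c_{n + 1}$ give
\[
  \varphi_n(y_n + v_{n + 1}) = g_n + \langle \lambda_{n + 1}, v_{n + 1} \rangle + \tfrac{1}{2} \| v_{n + 1} \|_{c_n}^2
  \le g_n - W_{n + 1}.
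\]
This proves the first inequality. The second one follows from
$- W_n \le \varphi_n(y_n / 2) = g_n / 2 - \| d_n \|^2 / 8$.
\end{proof}

Put $\theta = (1 + \gamma^{-1/2}) / 2 < 1$, and let $J$ be the least positive integer with
\begin{equation} \label{eq:J}
  2 \kappa \sqrt{\gamma m} \, \tau^J \le \theta - \gamma^{-1/2}.
\end{equation}
Define $P_0 = 1 + \kappa + 4 (J + 1) / (1 - \theta)$ and $P = \sqrt{\gamma} (2 \sqrt{m} P_0 + 4)$. Then $J = O(\ln 2m)$
and $P = O(m)$. The next lemma shows that a bound on $W_n$ also bounds $Z_n$.

\begin{lemma} \label{lem:Scales}
Let $M > 0$, and let $\delta \le M^2$ be an error level from $n_0$.
\begin{enumerate}
\item If $Z_{n_0} \le M$ and $W_n \le M^2$ for $n_0 \le n \le n_1$, then $Z_n \le P M$ for these $n$.
\item If $W_n \le M^2$ for all $n \ge n_0$, then $Z_n \le P M$ for all sufficiently large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
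\[
  \Psi_{ni} = |s_{ni}| + \sum_{k = 0}^{\infty} \min\{ 4M, \tau^k b_{ni} \}, \qquad \Psi_n = \max_i \Psi_{ni}.
\]
Let $n \ge n_0$ and $W_n \le M^2$. By Lemma~\ref{lem:Lyapunov} one has $|d_{ni}| \le \min\{ 4M, b_{ni} \}$, so
$|s_{ni} + d_{ni}| \le \Psi_{ni}$.

If $c_{n + 1, i} = c_{ni}$, then $s_{n + 1, i} = s_{ni} + d_{ni}$ and $b_{n + 1, i} \le \tau b_{ni}$. Hence
$\Psi_{n + 1, i} \le \Psi_{ni}$.

If $c_{n + 1, i} > c_{ni}$, then $|s_{n + 1, i}| \le \gamma^{-1/2} \Psi_n$. Consider the trial point $z$ that caused the
last increase of $c_i$ in iteration $n + 1$. It was computed with $c_i = c_{n + 1, i} / \gamma$ and has
$|h_i(z)| > T_{n + 1}$. Therefore \eqref{eq:TrialBound} gives
\begin{equation} \label{eq:Budget}
  b_{n + 1, i} \le \sqrt{\gamma} \big( 2 \sqrt{m} \Psi_n + 4M \big).
\end{equation}
Splitting the series at $k = J$ and using \eqref{eq:J}, we obtain
\[
  \Psi_{n + 1, i} \le \gamma^{-1/2} \Psi_n + 4 J M + \kappa \tau^J b_{n + 1, i}
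  \le \theta \Psi_n + (1 - \theta) \Psi_*, \qquad \Psi_* := \frac{4 (J + 1) M}{1 - \theta}.
\]
Thus $\max\{ \Psi_n - \Psi_*, 0 \}$ does not increase, and it shrinks at least by the factor $\theta$ over any stretch
of iterations in which every parameter is increased.

In the first statement $\Psi_{n_0} \le (1 + \kappa) M$, so $\Psi_n \le P_0 M$ for $n_0 \le n \le n_1$. In the second
statement every parameter is increased infinitely often, so $\limsup_n \Psi_n \le \Psi_* < P_0 M$. This bounds
$\| s_n \|_{\infty}$ in both cases. The bound on $\| b_n \|_{\infty}$ follows from \eqref{eq:Budget}, because $b_{ni}$
decreases between increases of $c_i$.
\end{proof}

Let $H = 4 \kappa m P^2$, let $L$ be the least integer with $\tau^L \le H^{-3}$, and put
\[
  N = (m 2^m + 1) L, \qquad \xi = L^{-2} H^{- 2N - 6}, \qquad \eta = \frac{\xi}{N + 2}.
\]
Since $H = O(m^3)$ and $L = O(\ln 2m)$, one has
\begin{equation} \label{eq:Eta}
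  \ln (1 / \eta) = O\big( m 2^m \ln^2 (2m) \big).
\end{equation}

\begin{lemma} \label{lem:Loss}
Let $M > 0$, and let $\delta \le \eta M^2$ be an error level from $n_1$. If $W_n \le M^2$ and $Z_n \le P M$ for
$n_1 \le n \le n_1 + N$, then $W_{n_1 + N} < (1 - \eta) M^2$.
\end{lemma}

\begin{proof}
Dividing $y_n$, $\lambda_n$ and $T_n$ by $M$, and $\delta$ by $M^2$, we may assume that $M = 1$. Number the iterations
under consideration by $0, \ldots, N$, and suppose that $W_N \ge 1 - \eta$.

\textbf{Part 1. Consequences of a small loss.} By Lemma~\ref{lem:Lyapunov} one has $W_{n + 1} \le W_n + \eta$. Hence
$1 \ge W_n \ge 1 - (N + 1) \eta \ge 1/2$ for $0 \le n \le N$. The same lemma now gives
\begin{equation} \label{eq:SmallLoss}
  g_n \ge - \xi, \qquad \| \omega_n \|_{c_n}^2 \le 2 \xi \qquad (0 \le n < N).
\end{equation}
The bound $Z_n \le P$ implies
\begin{equation} \label{eq:Normalized}
  |\lambda_{ni}| \le P^2 / T_n, \qquad c_{ni} \le P^2 / T_n^2.
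\end{equation}
Therefore $|\lambda_{n + 1, i}| \le 2 P^2 / T_n$, and \eqref{eq:WBounds} yields
$1/2 \le W_{n + 1} \le 2 \kappa m P^2 T_{n + 1} / T_n$. Thus $T_{n + 1} \ge T_n / H$ for $0 \le n < N$.

\textbf{Part 2. A repeated sign pattern.} Assign to each $n$ a type, consisting of the signs of the entries of
$\lambda_n$ (with zero counted as positive) and of one index $i$ such that $|\lambda_{ni} v_{ni}| \ge 1 / (2m)$. Such an
index exists by \eqref{eq:WBounds}. There are at most $m 2^m$ types, so two numbers $k < l$ among
$0, L, 2L, \ldots, m 2^m L$ have the same type. Note that $l + L \le N$, and that $t = T_l / T_k$ satisfies
\[
  H^{-N} \le t \le \tau^L \le H^{-3}.
\]
All products $\lambda_{ki} v_{li}$ are nonpositive. For the distinguished index one has
$|\lambda_{ki}| \ge 1 / (2 m \kappa T_k)$ and, by \eqref{eq:Normalized}, $|v_{li}| \ge T_l / (2 m P^2)$. Since
$H \ge 4m$, it follows that
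\begin{equation} \label{eq:Negative}
  \langle \lambda_k, v_l \rangle \le - \frac{t}{m H} \le - \frac{4t}{H^2}.
\end{equation}

\textbf{Part 3. Comparison with later iterates.} By the definition of $\omega_j$,
\[
  v_l = v_{l + L} + \sum_{j = l}^{l + L - 1} (y_j - \omega_j).
\]
We estimate the inner product of $\lambda_k$ with each term. From \eqref{eq:Level2}, \eqref{eq:SmallLoss},
\eqref{eq:Normalized} and $c_k \le c_j$ we get
\begin{align*}
  |\langle \lambda_k, v_{l + L} \rangle| &\le \kappa m P^2 \tau^L t \le \frac{t}{4 H^2},
  \\
  |\langle \lambda_k, \omega_j \rangle| &\le \| s_k \| \| \omega_j \|_{c_j} \le P \sqrt{2 m \xi} \le H \sqrt{\xi},
  \\
  \langle \lambda_k, y_j \rangle &\ge g_k + g_j - 2 \delta - \tfrac{1}{2} \| y_j \|_{c_k}^2
  \ge - 4 \xi - \tfrac{1}{2} m P^2 t^2 \tau^{2(j - l)}.
\end{align*}
Add these estimates and use $4 \xi \le H \sqrt{\xi}$, $t \le H^{-3}$ and $L H \sqrt{\xi} = H^{- N - 2} \le t / H^2$.
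The result is
\[
  \langle \lambda_k, v_l \rangle \ge - \frac{t}{4 H^2} - \frac{H t^2}{8} - 2 L H \sqrt{\xi} \ge - \frac{3t}{H^2},
\]
which contradicts \eqref{eq:Negative}.
\end{proof}

\subsection{Convergence theorem}

\begin{theorem}[upper bound] \label{thrm:Upper}
There exist constants $C_m$, depending only on $m$, $\gamma$ and $\tau$, with $\ln C_m = O(m 2^m \ln^2 (2m))$, such that
under Assumption~\ref{as:Basic} every run of Algorithm~\ref{alg:Powell} satisfies
\begin{align*}
  \vartheta_* \le \liminf_{n \to \infty} f(x_n) &\le \limsup_{n \to \infty} f(x_n) \le \vartheta_* + C_m \varepsilon_*,
  \\
  \vartheta_* - C_m \varepsilon_* \le \liminf_{n \to \infty} \Theta(\lambda_n, c_n)
  &\le \limsup_{n \to \infty} \Theta(\lambda_n, c_n) \le \vartheta_*.
\end{align*}
\end{theorem}

\begin{proof}
Put $C_m = 1 + 1/\eta$; the bound on $\ln C_m$ follows from \eqref{eq:Eta}. Only the two inequalities containing $C_m$
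remain to be proved. If $I_{\infty} = \emptyset$, then $\mathscr{L}(x_n, \lambda_n, c_n) - f(x_n) \to 0$, and they hold
even with the constant $1$. Let $I_{\infty} \ne \emptyset$.

\textbf{Part 1. Boundedness.} Let $\delta$ be an error level from $n_0$. If $\{ W_n \}$ were unbounded, there would
exist $n \ge n_0 + N$ such that $M^2 := W_n = \max_{n_0 \le j \le n} W_j$ satisfies $M \ge Z_{n_0}$ and
$\eta M^2 \ge \delta$. Lemmas~\ref{lem:Scales} and \ref{lem:Loss} would then give $W_n < M^2$, which is absurd.

Hence $\{ W_n \}$ is bounded, and by Lemma~\ref{lem:Scales} so is $\{ Z_n \}$. By \eqref{eq:TrialBound} the numbers
$\| h(z) \|_c$ are bounded over all trial points. As $c_{ni} \to \infty$ for $i \in I_{\infty}$, we conclude that
$h(z) \to 0$. By Lemma~\ref{lem:Level}, every $\delta > \varepsilon_*$ is an error level from some index.

\textbf{Part 2. Limiting estimates.} Let $\overline{W} = \limsup_n W_n$, and suppose that
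$\eta \overline{W} > \varepsilon_*$. Choose $M$ with $(1 - \eta) M^2 < \overline{W} < M^2$. From some index on,
$\eta M^2$ is an error level and $W_n \le M^2$. Lemmas~\ref{lem:Scales} and \ref{lem:Loss} give $W_n < (1 - \eta) M^2$
for all large $n$, contrary to the choice of $M$. Thus $\overline{W} \le \varepsilon_* / \eta$.

By \eqref{eq:WeakDuality}, \eqref{eq:WBounds} and the choice of $x_n$,
\[
  f(x_n) \le \vartheta_* + \varepsilon_n + W_n + o(1), \qquad
  \Theta(\lambda_n, c_n) \ge f(x_n) - W_n - \varepsilon_n - o(1).
\]
Passing to the limit completes the proof.
\end{proof}

Theorems~\ref{thrm:Lower} and \ref{thrm:Upper} together give \eqref{eq:Main}.

\begin{corollary}
For any $\gamma > 1$, $\tau \in (0, 1)$ and all sufficiently large $m$ one has
\[
  \frac{m}{100} \le \log_2 \log_2 A_m \le m + O(\ln m).
\]
\end{corollary}

For $\varepsilon_* = 0$ the size of $C_m$ plays no role, and Theorem~\ref{thrm:Upper} has the following consequence.

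\begin{corollary}
Let Assumption~\ref{as:Basic} hold, $\beta$ be lsc at the origin, and $\varepsilon_n \to 0$. Then in every run of
Algorithm~\ref{alg:Powell} both $f(x_n)$ and $\Theta(\lambda_n, c_n)$ tend to $f_*$. If, moreover, $f$ is lsc and $h$ is
continuous on $Q$, then all limit points of $\{ x_n \}$ solve $(\mathcal{P})$ globally.
\end{corollary}

\subsection{Method with a common penalty parameter}
\label{subsect:Common}

If all parameters are increased together, the energy cannot be moved out of the way, and the amplification is much
smaller.

\begin{theorem}
Let Assumption~\ref{as:Basic} hold. Suppose that the initial penalty parameters are equal and that Step~2 multiplies all
of them by $\gamma$ whenever $I \ne \emptyset$. Then every run satisfies
$\limsup_n f(x_n) \le \vartheta_* + O(\ln 2m) \varepsilon_*$.
\end{theorem}

\begin{proof}
If the penalty parameter is bounded, then so are the multipliers, and the claim follows from \eqref{eq:WeakDuality}.
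Otherwise no coordinates are omitted, and Lemma~\ref{lem:Level} holds with the same proof. Let $\delta$ be an error
level from $n_0$, and let $n_1 < n_2 < \ldots$ be the iterations after $n_0$ in which the parameter is increased. Put
$\varrho_k = \max\{ \| s_n + d_n \| \mid n_k \le n < n_{k + 1} \}$.

For $k \ge 2$ one has $\| s_{n_k} \| \le \gamma^{-1/2} \varrho_{k - 1}$. By \eqref{eq:TrialBound}, the common value $b$
of the entries of $b_{n_k}$ is at most $\sqrt{\gamma} (2 \varrho_{k - 1} + \sqrt{2 \delta})$. Between increases one has
$s_{n + 1} = s_n + d_n$. For the first $J$ iterations starting from $n_k$ use
$\| s_n + d_n \|^2 \le \| s_n \|^2 + 2 \delta$, and for the remaining ones use
$\| d_n \| \le \sqrt{m} \tau^{n - n_k} b$. With \eqref{eq:J} this gives
\[
  \varrho_k \le \gamma^{-1/2} \varrho_{k - 1} + \sqrt{2 J \delta} + \kappa \sqrt{m} \tau^J b
  \le \theta \varrho_{k - 1} + (\sqrt{J} + 1) \sqrt{2 \delta}.
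\]
Hence $\limsup_n \| s_n \| \le \limsup_k \varrho_k \le (\sqrt{J} + 1) \sqrt{2 \delta} / (1 - \theta)$.

By \eqref{eq:TrialBound} one now has $h(z) \to 0$ along the trial points, so this bound holds for every
$\delta > \varepsilon_*$. The claim follows from \eqref{eq:WeakDuality}, the inequality $g_n \ge - \| s_n \|^2 / 2$, and
$J = O(\ln 2m)$.
\end{proof}

\section{Concluding remarks}

For Powell's method on feasible problems with objective bounded below, the conclusions of the universal convergence
theorem about objective and dual values remain true when the tolerances vanish. For a fixed positive tolerance they
remain true only with a constant that is doubly exponential in the number of constraints. In particular, no weakening of
the hypotheses of that theorem can cover this method and keep the estimate \eqref{eq:Universal}.

The lower bound is an asymptotic worst-case statement. The threshold $m_0$ given by our proof is extremely large,the example is nonconvex, and by Remark~\ref{rem:NoAmplification} it is necessarily degenerate. We do not know the size
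of the factor for convex or polynomial problems. It is also open whether $m^{-1} \log_2 \log_2 A_m$ has a limit and, if
so, where in $[1/100, 1]$ this limit lies.

\end{document}
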